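# Approximating k-Multicut on Trees at the Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the k-multicut problem on trees when a solution may cost no more than $OPT$, the minimum cost of separating $k$ of the given pairs. How many pairs can then be separated efficiently? Algorithms for maximum coverage give $(1-1/e)k$, and we know of no better earlier bound. We give a randomized polynomial time algorithm that separates at least $(\frac34+\gamma_0)k$ pairs at cost at most $OPT$, where $\gamma_0>0$ is a very small absolute constant.

For any fixed $1\le\lambda\le2$ and $\epsilon>0$, we also give a randomized polynomial time algorithm for trees that pays at most $\lambda\cdot OPT$ and separates at least $\big(1-\frac{2-\lambda}{6}-\frac{(2-\lambda)^3}{12}-\epsilon\big)k$ pairs.

Both algorithms use a relaxation built from the dynamic program for ancestor-descendant pairs. We show that the standard linear relaxation cannot certify even the fraction $3/4$.

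## 1 Introduction

An instance of k-multicut on trees consists of a tree $T$ with $n$ vertices and edge costs $c$, a list of pairs of vertices $(s_i,t_i)$, $1\le i\le l$, and a target $k\le l$. Pairs may be repeated. We write $OPT$ for the minimum cost of a set of edges whose removal separates at least $k$ pairs.

If all $k$ pairs must be separated, the problem is well understood. Golovin, Nagarajan and Singh [8] and Levin and Segev [13] approximated the cost within $\frac83+\epsilon$, and Mestre [17] within $2+\epsilon$. Stars encode vertex cover, so no constant below 2 is possible under the Unique Games Conjecture [11].

Golovin *et al.* also showed how to separate $(1-\epsilon)k$ pairs at cost $(2+\epsilon)OPT$, and pointed out that the two criteria are not traded against each other in that result. We ask what the tradeoff is when the cost factor drops below 2, and especially when it equals 1.

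Our starting point is another observation of theirs. *Non-crossing* instances, where every pair consists of a vertex and one of its ancestors, can be solved by a dynamic program that remembers the nearest cut edge above each vertex. Their algorithm runs this program after discarding one side of each crossing pair. We show that the same state can account for both sides at once.

### 1.1 Our Results and Techniques

Our main result does not exceed the optimal cost at all.

**Theorem 1.1.** *There is an absolute constant $\gamma_0>0$ and a randomized polynomial time algorithm which, given an instance of k-multicut on trees, returns with high probability a solution of cost at most $OPT$ that separates at least $(\frac34+\gamma_0)k$ pairs.*

The constant $\gamma_0$ is tiny, and we do not optimize it. The main numerical gain, from $1-1/e\approx0.632$ to $3/4$, comes from the linear program of Section 2. That program also gives a tradeoff. Let
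$$q=1-\frac\lambda2,\qquad \rho(\lambda)=1-\frac q3-\frac{2q^3}{3}.$$

**Theorem 1.2.** *For any fixed $1\le\lambda\le2$ and $\epsilon>0$, there is a randomized polynomial time algorithm which, given an instance of k-multicut on trees, returns with high probability a solution of cost at most $\lambda\cdot OPT$ that separates at least $(\rho(\lambda)-\epsilon)k$ pairs.*

Here $\rho(1)=3/4$ and $\rho(2)=1$. At $\lambda=3/2$ we get $0.906$, while the greedy bound $1-e^{-\lambda}$ is $0.777$. Measured against our linear program, $\rho$ is optimal at both ends and within $0.033$ of optimal in between. We prove Theorem 1.2 in Section 3.

To pass $3/4$, we add semidefinite constraints in Section 4. The vectors define a Brownian motion along every downward path of the tree, and we cut according to its increments. These are independent along a path, which preserves the expected cost exactly. In the cases where the linear program only gives $3/4$, they are negatively correlated, in aggregate, across the two sides of a pair.

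A new relaxation is needed for these guarantees. The standard one, called $BLP$ in [8], minimizes $\sum_e c_ex_e$ over $x\ge0$ subject to $\sum_i\min\{1,x(P_i)\}\ge k$, where $P_i$ is the $s_i$-$t_i$ path. We prove the following in the appendix.

**Theorem 1.3.** *There are tree instances in which every solution of cost at most the optimum of $BLP$ separates fewer than $0.745k$ pairs. This holds even if each edge costs an arbitrarily small fraction of that optimum.*

### 1.2 Related Work

Garg, Vazirani and Yannakakis [7] gave a 2-approximation for multicut on trees. Engelberg *et al.* [4] studied cut problems with a budget, including multicut. On trees, maximizing the number of separated pairs is a case of budgeted maximum coverage, for which Khuller, Moss and Naor [12] obtain $1-1/e$. This coverage ratio is still the one used in recent work on partitioning trees with demands [19].

On stars the problem is maximum vertex coverage, for which Ageev and Sviridenko [1] obtained $3/4$. For unit costs, Feige and Langberg [5] passed $3/4$ by semidefinite programming, and later work reached $0.92$ [15, 18]. Austrin and Stanković [2] showed that improving on approximately $0.929$ is Unique Games hard. This limit applies to our problem too.

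Several of our ingredients are known. Linear programs derived from dynamic programs, and formulations that assign vertices to roots of subtrees, are classical [14, 16]. Top-down conditional rounding appears in [3, 6, 9]. Thresholding Gaussians to preserve marginals is used in [18]. Lemma 3.4 adapts the guessing step and the tree decomposition (Lemma 4.1) of [8].

## 2 A Linear Program from the Dynamic Program

We assume that costs are positive integers, since free edges can be cut in advance. We work with a budget $B$ and maximize the number of separated pairs.

Root $T$ at $r$, and identify each vertex $v\ne r$ with the edge to its parent $p(v)$. Write $h\preceq v$ if $h$ is $v$ or an ancestor of $v$. Let $u_i$ be the lowest common ancestor of $s_i$ and $t_i$. The paths from $u_i$ to $s_i$ and to $t_i$ are the *halves* of pair $i$. A *branch* is the set of edges formed by a child of $r$ and its descendants.

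After some edges are cut, let $\mathrm{head}(v)$ be the highest vertex in the component of $v$. The variable $z(h,v)$ stands for the event $\mathrm{head}(v)=h$, so $x_v=z(v,v)$ stands for cutting edge $v$. The variable $Y_{ih}$ stands for the event that $\mathrm{head}(u_i)=h$ and pair $i$ is separated.

$$
(DLP)\qquad
\begin{array}{ll}
\text{maximize }\ \sum_i\sum_{h\preceq u_i}Y_{ih}&\\
\text{subject to}&\\
\sum_{h\preceq v}z(h,v)=1&\forall\ v\\
z(h,v)\le z(h,p(v))&\forall\ h\prec v\\
Y_{ih}\le z(h,u_i)&\forall\ i,\ h\preceq u_i\\
Y_{ih}\le 2z(h,u_i)-z(h,s_i)-z(h,t_i)&\forall\ i,\ h\preceq u_i\\
\sum_{v\ne r}c_vx_v\le B,\qquad z,Y\ge0&
\end{array}
$$

Fix a feasible solution. A *term* is an index $(i,h)$ with $h\preceq u_i$ whose *mass* $m=z(h,u_i)$ is positive. Its parameters are
$$a=1-\frac{z(h,s_i)}m,\qquad b=1-\frac{z(h,t_i)}m,\qquad y=\frac{Y_{ih}}m\le\min\{1,a+b\}.$$
The objective value is the sum of $my$ over all terms.

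Our roundings are built on the following top-down scheme, which starts with the head $r$. Given a head $h$, we use fresh randomness to grow its component, so that each $v\succeq h$ joins with probability $z(h,v)/z(h,h)$. The edges leaving the component downwards are cut, and their lower ends become heads. We call such a rounding *faithful*. It satisfies
$$\Pr[\mathrm{head}(v)=h]=z(h,v).\tag{1}$$
Indeed, by induction on the depth of $v$, each $h\prec v$ is a head with probability $z(h,h)$. This gives (1) for $h\prec v$, and the first constraint gives it for $h=v$. In particular, edge $v$ is cut with probability $x_v$.

In *independent rounding*, if $p(v)$ has joined the component of $h$, then $v$ joins independently with probability $z(h,v)/z(h,p(v))$. The product along a path telescopes, so this rounding is faithful.

**Lemma 2.1.** *For any term $(i,h)$, given $\mathrm{head}(u_i)=h$, independent rounding separates pair $i$ with probability $a+b-ab\ge\frac34y$.*

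*Proof.* The halves are cut independently, with probabilities $a$ and $b$. The function $\psi(s)=s-s^2/4$ is increasing on $[0,2]$, and
$$a+b-ab=\psi(a+b)+\tfrac14(a-b)^2\ \ge\ \psi(y)\ \ge\ \tfrac34y.\qquad\square\tag{2}$$

## 3 Bi-criteria Approximation Algorithm

We first obtain the guarantee of Theorem 1.2 in expectation, and then enforce the budget.

### 3.1 Checkpoint Rounding

Fix $0<\mu<1$. For a head $h$, draw an *offset* $\theta$ uniformly from $(\mu,1]$. For $h=r$, draw a separate offset in each branch. The numbers $z(h,h)\theta\mu^j$, $j\ge0$, are the *levels*.

An edge $v\succ h$ with $z(h,v)>0$ carries one *checkpoint* for each level in $(z(h,v),z(h,p(v))]$, in decreasing order of level. The number of checkpoints is polynomial in the bit size of $z$.

Given the offset, each checkpoint *fires* with probability $1-\mu$. For now we only require that the checkpoints on any one downward path fire independently. A vertex $v$ joins the component of $h$ if $z(h,v)>0$ and no checkpoint between $h$ and $v$ fires.

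**Lemma 3.1.** *Checkpoint rounding is faithful. Moreover, let $\theta'z(h,u)$ be the largest level not exceeding $z(h,u)$. Given $\mathrm{head}(u)=h$, the number $\theta'$ is uniform on $(\mu,1]$.*

*Proof.* For $0<\xi\le1$, let $N(\xi)=|\{j\ge0:\theta\mu^j>\xi\}|$. Write $\xi=\mu^d\xi'$ with $d$ an integer and $\mu<\xi'\le1$. Then $N(\xi)=d+\mathbf 1[\theta>\xi']$, so
$$E\,\mu^{N(\xi)}=\mu^d\cdot\frac{(\xi'-\mu)+\mu(1-\xi')}{1-\mu}=\xi.$$
Taking $\xi=z(h,u)/z(h,h)$ proves faithfulness.

For $\mu<\omega\le1$ we have $N(\omega\xi)=N(\xi)+\mathbf 1[\theta'>\omega]$. Hence
$$\omega\xi=\xi-(1-\mu)\,E\big[\mu^{N(\xi)}\mathbf 1[\theta'>\omega]\big].$$
So the conditional probability that $\theta'>\omega$ is $(1-\omega)/(1-\mu)$. $\square$

We define the rounding $R_\lambda$ as follows. Take $\mu=1/2$ and let all checkpoints fire independently. A checkpoint of head $h$ is *passed* if neither it nor any checkpoint of $h$ above it fires. Mark each checkpoint independently with probability $\lambda-1$. Output the cut edges, together with every edge that carries a passed and marked checkpoint. The marks play no part in determining heads.

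**Lemma 3.2.** *$R_\lambda$ outputs edge $v$ with probability at most $\lambda x_v$. For any term $(i,h)$, given $\mathrm{head}(u_i)=h$, it separates pair $i$ with probability at least $\rho(\lambda)y$.*

*Proof.* A checkpoint is as likely to be passed as to be the first on its path to fire. For the checkpoints on $v$, over all heads, the latter events are disjoint and imply that $v$ is cut. So the expected number of passed checkpoints on $v$ is at most $x_v$. This proves the first statement.

If $a=1$ or $b=1$, the pair is surely separated. Otherwise the halves carry $N_a$ and $N_b$ checkpoints, where $N_a=|\{j\ge0:\theta'2^{-j}>1-a\}|$. Each checkpoint is unfired and unmarked with probability $q$. If $u_i\ne r$, the pair therefore stays connected with probability $E\,q^{N_a+N_b}$, where $0^0=1$.

If $u_i=r$, the two offsets are independent and the probability is $E\,q^{N_a}\cdot E\,q^{N_b}$. This is no larger than with a common offset, because $N_a$ and $N_b$ both increase with $\theta'$. Claim 2 in the appendix completes the proof. $\square$

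The argument also shows that $R_2$ hits a half with parameter $a$ with probability at least $\min\{1,2a\}$.

No rounding of $DLP$ can guarantee a fraction above $1-q^2$. Take a star with $d$ unit cost edges, all pairs of leaves, and $B=d/2$. Setting $x_v=1/2$ gives value $l$, while $\lambda B$ edges separate at most $(1-q^2+o(1))l$ pairs. The gap to our guarantee is
$$1-q^2-\rho(\lambda)=\tfrac13q(1-q)(1-2q)\in[0,\,0.033].\tag{3}$$

### 3.2 Meeting the Budget on Light Instances

Fix $\delta>0$. An instance with budget $B$ is *light* if every edge costs at most $\delta B$. A *light solution* costs at most $B$ in total and at most $\delta B$ in each branch. For light instances we add to $DLP$ the constraints
$$\sum_{v\in J}c_vx_v\le\delta B\quad\text{for every branch }J.\tag{4}$$

**Lemma 3.3.** *Let $0<\epsilon\le1/6$, and suppose that every edge costs at most $\epsilon^3B$. Let $F_J\subseteq J$ be independent, efficiently sampleable random sets, one per branch, with $E\,c(F_J)\le\epsilon^4B$ and $\sum_JE\,c(F_J)\le(1+\epsilon)B$. In expected polynomial time we can sample a set that always costs at most $B$, and separates each pair with at least $1-6\epsilon$ times the probability that $\bigcup_JF_J$ does.*

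*Proof.* Split $F_J$ greedily into $N_J$ *chunks* of cost at most $2\epsilon^3B$, all but one of which cost at least $\epsilon^3B$. The empty set counts as one chunk. Then $1\le N_J\le n$ and $E\,N_J\le1+\epsilon$.

Draw $F_J$ and a uniform index in $\{1,\dots,n\}$, and repeat both draws until the index is at most $N_J$. Let $F'_J$ be the chunk with that index. For any function $f$ of edge sets,
$$E\,f(F'_J)=\frac{E\big[\sum_{\text{chunks }S\text{ of }F_J}f(S)\big]}{E\,N_J}.$$
So $E\,c(F'_J)\le E\,c(F_J)$, and $F'_J$ hits any given path with at least $1/(1+\epsilon)$ times the probability that $F_J$ does.

Discard each $F'_J$ independently with probability $3\epsilon$. Output the union of the others if it costs at most $B$, and the empty set otherwise.

The path of a pair meets at most two branches, and they are independent. So the union separates the pair with at least $(1-3\epsilon)/(1+\epsilon)$ times the original probability. Condition on the outcome in these branches, which costs at most $4\epsilon^3B\le\epsilon B$. The cost in the other branches has mean at most $(1-2\epsilon)B$ and variance at most $2\epsilon^3B^2$. By Chebyshev's inequality, the union is rejected with probability at most $2\epsilon$. Finally, $(1-3\epsilon)(1-2\epsilon)/(1+\epsilon)\ge1-6\epsilon$. $\square$

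### 3.3 From Light Instances to General Tree Instances

**Lemma 3.4.** *Fix $\epsilon,\delta>0$ with integer reciprocals. Given an instance and a budget $B$, we can list in polynomial time triples $(M,\mathcal I',B')$ such that:*

1. *$M$ is a set of edges, and $c(M)+B'\le B$.*
2. *$\mathcal I'$ is a light instance with budget $B'$. Its edges are edges of $T$, and its pairs are pairs not separated by $M$. A set that separates a pair in $\mathcal I'$ also separates it in $T$.*
3. *If $B\ge OPT$, then for some triple, $M$ and some light solution of $\mathcal I'$ together separate at least $(1-\epsilon)k$ pairs.*

*Proof.* Let $B\ge OPT$, and let $F^*$ be an optimal solution. If $|F^*|\le1/(\epsilon\delta)$, take $M=F^*$, $B'=0$ and an empty instance.

Otherwise, let $H$ consist of the $1/(\epsilon\delta)$ most expensive edges of $F^*$, and let $c_0$ be the smallest cost in $H$. Put $F_1=F^*\setminus H$ and $B'=B-c(H)\ge c(F_1)$. Charge each pair separated by $F^*$ to one edge that separates it. Let $H_0$ consist of the $1/\delta$ least charged edges of $H$. Then $F^*\setminus H_0$ separates at least $(1-\epsilon)k$ pairs.

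Contract all edges of cost more than $c_0$; none is in $F_1$. Call an edge $v$ *heavy* if $F_1$ spends more than $\delta B'$ on $v$ and the remaining edges below it. While there is a heavy edge, put a deepest one into a set $D$, and set it aside together with the edges below it. Then $|D|\le1/\delta$, so $c(D)\le c_0/\delta\le c(H_0)$. Hence $M=(H\setminus H_0)\cup D$ satisfies property 1.

Delete the pairs separated by $M$. Remove $D$ from the contracted tree, and merge the heads of the resulting components into one root. By the choice of $D$, the set $F_1\setminus D$ costs at most $\delta B'$ in each branch of this tree. Now contract the edges of cost more than $\delta B'$. None is in $F_1\setminus D$, and contraction does not merge branches. Call the result $\mathcal I'$.

The path of a remaining pair in $\mathcal I'$ consists of the uncontracted edges of its path in $T$, which gives property 2. Since $M\cup(F_1\setminus D)\supseteq F^*\setminus H_0$, property 3 holds. The triple is determined by edge sets of constant size, so we enumerate all choices and keep those satisfying property 1. $\square$

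**Proof of Theorem 1.2.** Take $1/\epsilon\ge6$ to be an integer, and $\delta=\epsilon^4$. For each triple, solve $DLP$ with (4) on $\mathcal I'$. The rounding $R_\lambda$ is independent across branches, so by Lemma 3.2 we may apply Lemma 3.3 to it with budget $\lambda B'$. After adding $M$, the cost is at most $\lambda B$. If $B\ge OPT$, some triple separates at least $(1-6\epsilon)(1-\epsilon)\rho(\lambda)k$ pairs in expectation.

The number of separated pairs is at most $l$. So with probability at least $\epsilon/l$, it is at least its mean minus $\epsilon k$. By repetition, we separate $(\rho(\lambda)-8\epsilon)k$ pairs with high probability whenever $B\ge OPT$. Success can be checked, so binary search over integer budgets finds a successful $B\le OPT$ with high probability. Rescaling $\epsilon$ finishes the proof. $\square$

## 4 Beyond 3/4 using Semidefinite Programming

By Lemma 3.4, it suffices to treat a light instance, whose budget we again call $B$. To $DLP$ with (4), add vectors $w(h,v)$ for $h\preceq v$, and the constraints
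$$\langle w(h,v),w(h,v')\rangle=z(h,v')\quad(h\preceq v\preceq v'),$$
$$Y_{ih}=z(h,u_i)-\langle w(h,s_i),w(h,t_i)\rangle\quad(h\preceq u_i).$$
Every light solution is feasible, with one-dimensional vectors $w(h,v)=z(h,v)$. Fix an optimal solution, of value $K$. As is customary, we ignore numerical precision in solving the program and in sampling Gaussians.

Let $\zeta>0$ be a small constant, chosen later. Constants hidden in $O(\cdot)$ are absolute. A term is *tight* if $y\ge1-\zeta$, $|a-\frac12|\le\zeta$ and $|b-\frac12|\le\zeta$.

**Claim 1.** *A term that is not tight satisfies $a+b-ab\ge(\frac34+\frac{\zeta^2}4)y$.*

*Proof.* We use (2). If $y<1-\zeta$, then $\psi(y)\ge(\frac34+\frac\zeta4)y$. If $a+b>1+\zeta$, then $\psi(a+b)\ge\frac34+\frac\zeta4$. Otherwise $|a+b-1|\le\zeta$, and since the term is not tight, $|a-b|>\zeta$. $\square$

### 4.1 Brownian Rounding

We use checkpoint rounding with $\mu=2^{-1/16}$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Define the absolute constants
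$$\xi_0=\Phi^{-1}(\mu),\qquad\kappa=\varphi(\xi_0)\mu^{15},\qquad\tau=6\kappa^2,\qquad\gamma=8\kappa^4.$$
Since $\kappa^2\le1/(2\pi)$, both $\tau$ and $\gamma$ are less than 1.

For a head $h$, draw a standard Gaussian vector $g$. For $v\succeq h$ with $z(h,v)>0$, put
$$W_v=\frac{\langle g,w(h,v)\rangle}{z(h,v)},\qquad\sigma(v)=\frac1{z(h,v)}.$$
For $v\preceq v'$ we have $E\,W_vW_{v'}=\sigma(v)$. So along a downward path, $W$ is a Brownian motion observed at the times $\sigma(v)$. Regard edge $v$ as the time interval $[\sigma(p(v)),\sigma(v)]$, and extend $W$ to it by an independent Brownian bridge. Place each checkpoint at the time equal to the reciprocal of its level.

For a checkpoint $\alpha$, let $U_\alpha$ be the increment of $W$ since the previous checkpoint on the path from $h$, scaled to variance 1. If there is no previous checkpoint, let $U_\alpha$ be a fresh standard Gaussian. With another fresh standard Gaussian $Z_\alpha$, checkpoint $\alpha$ fires if
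$$G_\alpha=\sqrt\tau\,U_\alpha+\sqrt{1-\tau}\,Z_\alpha>\xi_0.$$
Given the offset, the $G_\alpha$ along a downward path are independent standard Gaussians. So Lemma 3.1 applies.

For the head $r$ there are two modes. In *split mode*, each branch draws its own $g$. In *shared mode*, all branches use the same $g$. All other randomness is independent across branches.

We need a standard consequence of the Hermite expansion (see [10], Chapters 3 and 4).

**Fact 4.1.** *Let $G',G''$ be jointly Gaussian, each standard in $\mathbb R^d$, with cross-covariance matrix $\tau R$, where $0\le\tau\le1$ and $R$ has operator norm at most 1. For square-integrable $f$, let $\hat f=E[f(G')G']$. Then*
$$E[f(G')f(G'')]\le(Ef)^2+\tau\,\hat f^{\,T}R\hat f+\tau^2\,\mathrm{Var}f.$$

Indeed, components of different degrees are uncorrelated. Those of degree $j$ are paired by $(\tau R)^{\otimes j}$, which has norm at most $\tau^j$.

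**Lemma 4.1.** *Let $\zeta$ be small enough, and let $(i,h)$ be tight. Suppose that $u_i\ne r$ or that the mode is shared. Given $\mathrm{head}(u_i)=h$, pair $i$ is separated with probability at least $\frac34+\gamma$.*

*Proof.* We drop the subscript $i$. A half with $a=1/2$ carries exactly 16 checkpoints. If $|a-\frac12|\le\zeta$, the count differs only when $\theta'$ is within $O(\zeta)$ of $\mu$ or 1. By Lemma 3.1, with conditional probability $1-O(\zeta)$ both halves carry 16 checkpoints. Fix offsets for which they do.

The event $\mathrm{head}(u)=h$ now depends only on the randomness of earlier heads and on the $G_\alpha$ between $h$ and $u$. These Gaussians are uncorrelated with each of the 32 Gaussians $G_\alpha$ on the halves, hence independent of them jointly. We may therefore drop the conditioning.

View random variables as vectors, with $\langle X,X'\rangle=E\,XX'$. Let
$$D'=\frac{W_s-W_u}{\sqrt{\sigma(u)}},\qquad D''=\frac{W_t-W_u}{\sqrt{\sigma(u)}}.$$
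Then $\|D'\|^2=a/(1-a)$ and $\|D''\|^2=b/(1-b)$ are both $1+O(\zeta)$. The two halves use the same $g$, and $\langle w(h,s),w(h,t)\rangle=m(1-y)$. Hence
$$\langle D',D''\rangle=\frac{1-y}{(1-a)(1-b)}-1=-1+O(\zeta).$$
So the unit vector $D=D'/\|D'\|$ is within $O(\sqrt\zeta)$ of both $D'$ and $-D''$.

Let $S'$ and $S''$ be the sums of the $U_\alpha$ over the two halves. Each has squared norm 16. On the half ending at $s$, the first checkpoint has $\langle U_\alpha,D'\rangle\ge0$. Each of the other 15 uses a time interval $[\sigma',\sigma'/\mu]\subseteq[\sigma(u),\sigma(s)]$, and so has
$$\langle U_\alpha,D'\rangle=\sqrt{\frac{\sigma'(1/\mu-1)}{\sigma(u)}}\ge\sqrt{2^{1/16}-1}>0.21.$$
Thus $\langle S',D'\rangle\ge3.15$, and likewise $\langle S'',D''\rangle\ge3.15$.

For small $\zeta$, it follows that $\langle S',D\rangle\ge3.1$ and $\langle S'',D\rangle\le-3.1$. The components of $S'$ and $S''$ orthogonal to $D$ then have squared norm at most $16-9.61$. Therefore
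$$\langle S',S''\rangle\le-9.61+6.39<-3.$$

Apply Fact 4.1 to the vectors $(G_\alpha)$ of the two halves. Here $R_{\alpha\alpha'}=\langle U_\alpha,U_{\alpha'}\rangle$ is the matrix of inner products between two orthonormal systems, so $\|R\|\le1$. Let $f$ indicate that all 16 coordinates are at most $\xi_0$. Then $Ef=\frac12$, $\mathrm{Var}f=\frac14$ and $\hat f=-\kappa(1,\dots,1)$. So the pair stays connected with probability at most
$$\tfrac14+\tau\kappa^2\langle S',S''\rangle+\tfrac14\tau^2\le\tfrac14-18\kappa^4+9\kappa^4=\tfrac14-9\kappa^4.$$
The exceptional offsets add $O(\zeta)$, which is at most $\kappa^4$ for small $\zeta$. $\square$

### 4.2 Pairs that Cross the Root

Let $\mathcal T$ be the set of tight terms with $u_i=r$. Each has mass 1, and we identify it with its pair. These pairs gain only in shared mode. There the branches are dependent, so Lemma 3.3 does not apply. Fixing the shared vector $g$ restores independence, but may change the expected cost by a constant factor. We correct for this by mixing with $R_2$.

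Fix $g$. Let $A_J$ be the random set of edges $v\in J$ that leave the component of $r$ and satisfy $z(r,p(v))\ge1/4$. Put $\eta=\gamma/400$. In the *$(g,\beta)$-mixture*, each branch $J$ independently outputs

- a sample of $A_J$, with probability $\eta$;
- a sample of $R_2$ restricted to $J$, with probability $\beta$;
- the empty set, otherwise.

**Lemma 4.2.** *Let $\nu=\eta^2\gamma/12$, and let $\zeta$ be small enough. For every $g$, the mixture has expected cost at most $(100\eta+2\beta)\delta B$ in each branch. With probability at least $2\nu$ over $g$, there is a $\beta\in[0,\frac12]$ for which it has expected cost at most $B$ and separates at least $(\frac34+\nu)|\mathcal T|$ pairs in expectation.*

*Proof.* We first show that $\Pr[v\in A_J\mid g]\le100x_v$. Assume that $z(r,p(v))\ge1/4$. If $z(r,v)=0$, then $x_v\ge1/4$ by (1). Otherwise $v\in A_J$ requires that $v$ carry a checkpoint of $r$, and this event does not depend on $g$. At most 32 checkpoints of $r$ lie above edge $v$. So in the unconditioned rounding,
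$$x_v=\Pr[v\text{ is cut}]\ge\mu^{32}(1-\mu)\Pr[v\text{ carries a checkpoint of }r].$$
Since $\mu^{32}(1-\mu)>1/100$, the bound follows. With (4), it gives the first statement.

It also shows that $C=E[\sum_Jc(A_J)\mid g]/B$ lies in $[0,100]$. By (1), $E\,C\le1$. We choose
$$\beta=\frac{1-\eta C}2,$$
so that the expected cost of the mixture is at most $\eta CB+2\beta B=B$.

We may assume that $\mathcal T\ne\emptyset$. For $i\in\mathcal T$, let $X'_i$ and $X''_i$ be the probabilities, given $g$, that $\bigcup_JA_J$ hits the two halves. Along these halves $z(r,\cdot)\ge1/4$, so a half is hit exactly when the rounding cuts it. The halves lie in different branches, so they are independent given $g$. By Lemma 4.1 and inclusion-exclusion,
$$E\,X'_iX''_i\le a+b-(\tfrac34+\gamma)\le\tfrac14-\gamma+2\zeta.$$

Let $Q_1$ and $Q_2$ be the averages over $\mathcal T$ of $(X'_i+X''_i)/2$ and of $X'_iX''_i$. Put $\Delta=Q_1^2-Q_2\in[-1,1]$. Since $E\,Q_1\ge\frac12-\zeta$, Jensen's inequality gives $E\Delta\ge\gamma-3\zeta$.

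The rounding $R_2$ hits each half with probability at least $1-2\zeta$. So the mixture misses the first half of pair $i$ with probability at most $1-\beta-\eta X'_i+\zeta$, and similarly for the second. The expected fraction of $\mathcal T$ left connected is thus at most $\Psi+2\zeta$, where
$$\Psi=\frac1{|\mathcal T|}\sum_{i\in\mathcal T}(1-\beta-\eta X'_i)(1-\beta-\eta X''_i)=L^2-\eta^2\Delta,\qquad L=\tfrac12-\eta\big(Q_1-\tfrac C2\big).$$

If we averaged $\Psi$ over $g$, the variance of $L$ could cancel the gain from $\Delta$. We average $\sqrt\Psi$ instead. We have $|L-\frac12|\le50\eta$ and $L\ge\frac14$, so $|1-\frac1{2L}|\le200\eta$. By concavity of the square root,
$$\sqrt\Psi\le L-\frac{\eta^2\Delta}{2L}\le L-\eta^2\Delta+200\eta^3.$$
Also $E\,L\le\frac12+\eta\zeta$. Hence, for small $\zeta$,
$$E\sqrt\Psi\le\tfrac12-\tfrac12\eta^2\gamma+O(\zeta)\le\tfrac12-3\nu.$$
By Markov's inequality, $\sqrt\Psi\le\frac12-2\nu$ with probability at least $2\nu$. In that case $\Psi+2\zeta\le\frac14-\nu$ for small $\zeta$. $\square$

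### 4.3 The Algorithm

Let $1/\epsilon\ge6$ be an integer, and let $\delta=\epsilon^4/2$. The algorithm is given in Figure 1.

> **Input:** A light instance with budget $B$.
>
> 1. Solve the semidefinite program.
> 2. Form the following distributions, each independent across branches.
>    - (a) Independent rounding.
>    - (b) Brownian rounding in split mode.
>    - (c) The $(g,\beta)$-mixture, for each of $\lceil n/\nu\rceil$ independent draws of $g$ and each multiple $\beta$ of $\epsilon/2$ in $[0,\frac12]$.
> 3. Run the procedure of Lemma 3.3 polynomially many times on each distribution.
>
> **Output:** The sampled set that separates the most pairs.

Figure 1: The algorithm for light instances.

**Proof of Theorem 1.1.** The procedure of Lemma 3.3 never returns a set of cost more than $B$. We show that, with high probability, some distribution in step 2 satisfies the hypotheses of that lemma and separates at least $(\frac34+\frac{\zeta^3}4)K$ pairs in expectation. Distributions (a) and (b) are faithful, so they satisfy the hypotheses by (4) and the budget constraint.

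Suppose that the terms that are not tight contribute at least $\zeta K$ to the objective. Then (a) suffices, by Lemma 2.1 and Claim 1. So assume that they do not. The tight terms then have total mass at least $(1-\zeta)K$, and there are two cases.

*The tight terms with $u_i\ne r$ have mass at least $\nu K$.* In (b), Lemma 4.1 applies to these terms. A pair in $\mathcal T$ has independent halves, so it is separated with probability at least $\frac34(1-\zeta)$ by (2). The expected number of separated pairs is at least
$$\big(\tfrac34(1-\zeta)^2+\gamma\nu\big)K.$$

*They have mass less than $\nu K$.* Then $|\mathcal T|\ge(1-\zeta-\nu)K$. With high probability, one of the draws of $g$ is as in Lemma 4.2. Round its $\beta$ up to a multiple of $\epsilon/2$, which cannot decrease any separation probability. The expected cost is now at most $(1+\epsilon)B$ in total, and at most $2\delta B=\epsilon^4B$ in each branch. The expected number of separated pairs is at least
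$$(\tfrac34+\nu)(1-\zeta-\nu)K\ge\big(\tfrac34+\tfrac\nu4-\nu^2-\zeta\big)K.$$

The constants $\gamma$ and $\nu<1/8$ do not depend on $\zeta$. We fix $\zeta$ so small that Lemmas 4.1 and 4.2 hold and both bounds are at least $(\frac34+\frac{\zeta^3}4)K$.

For a general instance, apply Lemma 3.4, repetition and binary search as in the proof of Theorem 1.2. With high probability, this gives a solution of cost at most $OPT$ that separates at least $(\frac34+\frac{\zeta^3}4-8\epsilon)k$ pairs. Taking $\epsilon\le\zeta^3/64$ proves the theorem with $\gamma_0=\zeta^3/8$. $\square$

## 5 Conclusions and Open Problems

We showed that more than three quarters of the target can be separated on a tree at no more than the optimal cost. Under the Unique Games Conjecture, the best possible fraction lies between $\frac34+\gamma_0$ and approximately $0.929$. We do not know whether trees are harder than stars.

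For $1<\lambda<2$, the exact tradeoff of $DLP$ remains open. In particular, our loss near $\lambda=2$ is linear in $2-\lambda$, while the star example forces only a quadratic loss.

## A Proofs

### A.1 Proof of Theorem 1.3

The root has $d$ children, and each child has $d$ leaf children. The upper edges cost $93d$, and the lower edges cost $320$. There are two kinds of pairs:

- every ordered pair of distinct sibling leaves, taken twice;
- every pair formed by a leaf and a child of the root other than its parent.

Let $k=l=3d^2(d-1)$. Setting $x=1/4$ on upper edges and $x=1/2$ on lower edges is feasible for $BLP$. The sibling pairs force the optimum of $BLP$ to be $\Omega(d^2)$, so each edge costs an $O(1/d)$ fraction of it.

Take any edge set that costs no more than $x$. Let $I_j$ indicate that upper edge $j$ is uncut, and let $f_j$ be the fraction of uncut edges below it. Let $\omega$ and $\bar f$ be the averages of $I_j$ and $f_j$. The cost bound says that
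$$\tfrac{93}{128}\big(\omega-\tfrac34\big)+\tfrac52\big(\bar f-\tfrac12\big)\ge0.\tag{5}$$
The fraction of pairs left connected is $\Gamma/3-O(1/d)$, where $\Gamma=\frac1d\sum_j(2f_j^2+\omega I_jf_j)$.

Subtract the left side of (5) from $\Gamma$, and use $2f_j^2-sf_j\ge-s^2/8$ with $s=\frac52-\omega I_j$. This gives
$$\Gamma\ge\frac{15}{32}+\frac{5\omega^2-\omega^3}{8}-\frac{93}{128}\Big(\omega-\frac34\Big).$$
The right side is convex on $[0,1]$. Its derivative vanishes at $\omega=3/4$, where its value is $393/512$. So the separated fraction is at most $381/512+O(1/d)$, which is less than $0.745$ for large $d$. $\square$

### A.2 Claim in the Proof of Lemma 3.2

**Claim 2.** *Let $0\le a,b<1$, and let $N_a,N_b$ be defined by a common $\theta'$ that is uniform on $(\frac12,1]$. Then $1-E\,q^{N_a+N_b}\ge\rho(\lambda)\min\{1,a+b\}$.*

*Proof.* The left side is nondecreasing in $a$ and $b$, so we may assume that $a+b\le1$ and $a\ge b$. The variable $\xi=2(1-\theta')$ is uniform on $[0,1)$. We have $N_a\ge1$ exactly when $\xi<2a$, and $N_a\ge2$ exactly when $\xi<4a-2$. By (3), $1-q^2\ge\rho(\lambda)$.

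If $a\le1/2$, the left side equals $2b(1-q^2)+2(a-b)(1-q)\ge(a+b)(1-q^2)$. If $a\ge3/4$, it is at least $1-q^2$.

If $1/2\le a\le3/4$, it equals $1-E\,q^{1+\mathbf 1[\xi<4a-2]+\mathbf 1[\xi<2b]}$. This is affine in $(a,b)$ on each side of the line $b=2a-1$, so it suffices to check the corners of the two polygons.

- At $(\frac12,0)$ the value is $1-q\ge\frac12\ge\frac12\rho(\lambda)$.
- At $(\frac12,\frac12)$, $(\frac34,0)$ and $(\frac34,\frac14)$ it is at least $1-q^2$.
- At $(\frac23,\frac13)$ it is $1-\frac q3-\frac{2q^3}3=\rho(\lambda)$. $\square$
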